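# What refitting the variance components adds to likelihood screening of balanced longitudinal data

Claude

*Autonomous unpublished manuscript*

## Abstract

Likelihood screening ranks a large number of genes by fitting one linear mixed model per gene, with the variance components estimated anew each time. A cheaper alternative estimates them once and ranks by a score statistic. We ask how much the refitting can change. For balanced data, maximum likelihood estimation and an unrestricted random-effects covariance, we prove that

$$\delta\le\Delta\le\log\Big(1+\frac{\delta}{1-T}\Big)\qquad\text{whenever }T<1 .$$

Here $\Delta$ and $\delta$ are the likelihood ratio and score statistics per subject, and $T$ is a second score statistic computed from the same null fit. The inequality needs no distributional assumption and holds for any numbers of subjects and visits. The upper bound is attained, and the threshold is sharp: a gene with zero score has $\Delta=0$ if $T\le1$, while $\Delta$ can be arbitrarily large for $T$ just above one. We also obtain sharp criteria for a fit to be the global maximum and, under unstructured covariance, the only stationary point. Finally, the bounds identify the exact top $d$ of $p$ genes from $n$ subjects after only $o_P(d)$ refits. This holds when the number of visits is fixed, $\log p=o(\sqrt n)$, $d\to\infty$, $d\le p/2$, and all but $o(d)$ genes are independent Gaussian noise.

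**Keywords:** Likelihood ratio, linear mixed models, longitudinal analysis, multimodality, score statistic, variable screening

## 1 Introduction

Omics studies often record far more covariates than a joint regression can handle, and the analysis therefore begins by discarding most of them. Fan and Lv [1] proposed to do this by ranking marginal correlations. Fan and Song [2] replaced the correlation by a marginal likelihood, and Barut et al. [3] allowed a set of covariates to be kept in every marginal model. For a single Gaussian outcome, the likelihood ratio and the score statistic are increasing functions of the same squared partial correlation, so they give the same ranking.

With repeated measurements, each marginal model also contains a within-subject covariance matrix, and there are two ways to treat it. One is to use the same matrix for all genes, as in the estimating equation screening of Xu et al. [4] and the recent proxy-based method of Ghosh and Thoresen [5]. The other is the likelihood screening of Bratsberg, Ghosh and Thoresen [6]. It fits a mixed model containing one gene and its interactions with time, and it re-estimates the variance components for every gene. Proposition 1 of [6] identifies the genes that have no population signal, but it treats the covariance as fixed. This leaves open whether refitting can reveal a gene that the score misses, and how far it can raise the others.

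A similar choice arises in genome-wide association studies. There, a single null fit [7] is used as an approximation to the exact likelihood ratio, and much effort has gone into making the refits fast [8, 9]. The classical comparison of the two statistics is the inequality Wald $\ge$ likelihood ratio $\ge$ score of Berndt and Savin [10] and Breusch [11]. Its upper bound requires the refit. Nesting arguments, such as those of Dufour and Khalaf [12], bound a likelihood ratio by that of a larger problem, but such a bound does not vanish with the score.

A Taylor expansion does not settle the question either, because the likelihood may have distant modes. This was noted for random intercept models by Maddala [13]. Drton and Richardson [14] found multiple modes in two seemingly unrelated regressions, and showed that their probability tends to zero under the model. Algebraic methods find all stationary points of some small systems [15] and describe the Behrens–Fisher case completely [16].

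In this work we bound the global maximum of the refitted likelihood in terms of two score statistics from the null fit. The bound holds for every covariance family whose inverses form a convex set, which includes balanced mixed models with unrestricted random-effects covariance. To our knowledge, it is the first finite-sample reverse of the score inequality for these models that vanishes with the score. We show that the bound and its range of validity are sharp. For seemingly unrelated regressions with any number of equations, we further show that the stationary point is unique whenever Wilks' lambda for lack of fit exceeds $1/4$, and that this constant is optimal. Lastly, we use the bounds to carry out likelihood screening exactly while refitting only the genes near the cutoff.

*Notation:* We write $\mathbf 1$ for the $m$-vector of ones, $I$ for the identity matrix and $J=\mathbf 1\mathbf 1^\top$. The relation $A\succeq B$ means that $A-B$ is positive semi-definite. The symbol $\mathrm E$ denotes either the average over the $n$ subjects or the population expectation. Unless one of them is specified, a statement holds for both. We put $\psi(\omega)=\omega-1-\log\omega\ge0$.

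## 2 Models and Methods

Each subject has a response $y\in\mathbb R^m$, observed at $m$ visits, and genes $x_1,\dots,x_p\in\mathbb R^m$, which may vary with time. The data are balanced, meaning that $m$ and the $m\times q$ random-effects design $Q$ are common to all subjects. The working covariances are

$$\mathcal V=\{\sigma^2I+QGQ^\top:\ \sigma^2>0,\ G\succeq0\}.\tag{1}$$

Taking $Q=\mathbf 1$ gives the method LS.intercept of [6], and adding the column of visit times gives LS.slope. The choice $Q=I$ gives an unstructured covariance. Up to a constant, minus twice the log-likelihood per subject at a mean $\mu$ is

$$D(\mu,V)=\log\det V+\mathrm E\big[(y-\mu)^\top V^{-1}(y-\mu)\big].$$

We never assume that this model is correct.

### 2.1 Likelihood screening and score screening

Let $\mathcal M_0$ be the linear space of means generated by time and any other conditioning variables. Let $\mathcal M_k\supset\mathcal M_0$ also contain gene $k$ and its interactions with time. By *dummy coding* we mean the case

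$$\mathcal M_0=\{\tau:\tau\in\mathbb R^m\},\qquad \mathcal M_k=\{\tau+\operatorname{diag}(\zeta)x_k:\ \tau,\zeta\in\mathbb R^m\}.$$

The null fit $(\mu_0,V_0)$ minimizes $D$ over $\mathcal M_0\times\mathcal V$. Likelihood screening ranks the genes by

$$\Delta_k=D(\mu_0,V_0)-\inf_{\mu\in\mathcal M_k,\,V\in\mathcal V}D(\mu,V).$$

Put $\langle u,v\rangle=\mathrm E[u^\top V_0^{-1}v]$, and let $\|\cdot\|$ and $P$ denote the corresponding norm and orthogonal projections. If $V$ is held at $V_0$, the largest possible decrease in $D$ is

$$\delta_k=\|P_{\mathcal M_k}(y-\mu_0)\|^2 .$$

In a sample, $n\Delta_k$ is the likelihood ratio statistic and $n\delta_k$ is the score statistic.

To compare them we use the score statistic of an enlarged model,

$$\mathcal E_k=\operatorname{span}\{u,\ QHQ^\top u:\ u\in\mathcal M_k,\ H\in\mathbb R^{q\times q}\},\qquad T_k=\|P_{\mathcal E_k}(y-\mu_0)\|^2 .\tag{2}$$

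Both $\delta_k$ and $T_k\ge\delta_k$ are computed by least squares, with one weight matrix for all genes. The enlargement has several precedents. It satisfies Kruskal's invariance condition [17], it is Mundlak's model [18] when $Q=\mathbf 1$, and it is closely related to the extended scores of Qu et al. [19].

**An illustrative example:**
Take a random intercept whose estimated null variance is positive. Condition on the time dummies, and give the gene only a main effect. Then $\mathcal E_k$ allows separate between-subject and within-subject slopes. If $\rho_b$ and $\rho_w$ are the corresponding correlations of the gene with the response, then

$$T_k=\rho_b^2+(m-1)\rho_w^2 .$$

The score $\delta_k$ is the square of a weighted sum of $\rho_b$ and $\rho_w$, so it vanishes when the two associations cancel. A refit can change the weights, but it loses likelihood by moving away from $V_0$. The results below determine when this can pay off. $\square$

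### 2.2 Properties of the refitted likelihood

We first bound the cost of moving away from $V_0$. The regularity conditions are listed in Appendix A, and all proofs are in Appendix B. Briefly, A.1 asks that the inverses of the working covariances form a convex set, A.2 that the null fit exist, and A.3 that $\mathcal E_k$ be invariant under changes of the working covariance.

**Proposition 1.** *The family (1) and the space (2) satisfy Conditions A.1 and A.3. For any family satisfying A.1, if $V_0$ minimizes $D(\mu_0,\cdot)$, then for all $V\in\mathcal V$,*

$$D(\mu_0,V)-D(\mu_0,V_0)\ge\sum_{j=1}^m\psi(\omega_j),$$

*where $\omega_1,\dots,\omega_m$ are the eigenvalues of $V_0V^{-1}$.*

The gain from a change of mean turns out to be controlled by the two extreme eigenvalues alone. For this reason the number of visits does not appear in our main result.

**Theorem 2.** *Assume Conditions A.1–A.3; for example, take (1) and (2) and suppose that the null fit exists. Then $\Delta_k\ge\delta_k$. If $T_k<1$, then*

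$$\Delta_k\le\log\Big(1+\frac{\delta_k}{1-T_k}\Big).\tag{3}$$

*If $T_k\le1$ and $\delta_k=0$, then $\Delta_k=0$.*

The lower bound is that of [10, 11]. Together with (3), it shows that for every threshold $\nu>0$ and every $t\in(0,1)$,

$$\{k:\delta_k\ge\nu\}\ \subset\ \{k:\Delta_k\ge\nu\}\ \subset\ \{k:\delta_k\ge(1-t)\nu\}\cup\{k:T_k>t\}.$$

Bounds on the false positives of the two score statistics therefore carry over to the refitted procedure. No control of the $p$ estimated covariance matrices is needed.

The next theorem shows that neither (3) nor the threshold one can be improved.

**Theorem 3.** *Let $m\ge2$, with dummy coding and population expectations.*

*(a) Let $Q=I$. For all $0\le\delta\le T<1$ there is a Gaussian distribution for which $\delta_k=\delta$, $T_k=T$, and equality holds in (3).*

*(b) Let the column space of $Q$ contain $\mathbf 1$, and let $\varepsilon,L>0$. There is a Gaussian random intercept model with two active genes, one of which satisfies*

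$$\delta_k=0,\qquad T_k<1+\varepsilon,\qquad \Delta_k>L .$$

The three statistics depend only on first and second moments, so the same values occur in samples of any size $n>2m$.

With $V=V_0$, the equation $\delta_k=0$ says that the two conditional mixed linear expectations in Proposition 1 of [6] agree. That proposition thus extends to refitted variance components when $T_k\le1$, and to no larger range of $T_k$. For a gene measured only at baseline, dummy coding gives $\mathcal E_k=\mathcal M_k$ and hence $T_k=\delta_k$. Under this coding, only a time-varying gene can have zero score and a positive likelihood ratio.

### 2.3 Global and unique maxima

When a gene is refitted, we need to know whether the optimizer has found the global maximum. Call $(\mu,V)\in\mathcal M_k\times\mathcal V$ *stationary* if each component minimizes $D$ with the other held fixed. Under A.1, every local maximum of the likelihood is stationary, because $D$ is convex in $\mu$ and in $V^{-1}$ separately.

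Define $T(\mu,V)$ as in (2), with $(\mu,V)$ in place of the null fit. When $Q=I$, let $e$ be the least squares residual of $y$ on $\mathcal E_k$. Wilks' lambda for lack of fit is then

$$\Lambda(\mu)=\frac{\det\mathrm E[ee^\top]}{\det\mathrm E[(y-\mu)(y-\mu)^\top]} .$$

**Theorem 4.**

*(a) Under Conditions A.1 and A.3, a stationary point with $T(\mu,V)\le1$ is a global maximum of the likelihood.*

*(b) For (1) and (2), if two distinct stationary points both have $G$ positive definite, then $T(\mu,V)>8/9$ at each of them.*

*(c) Let $Q=I$ and let $\mathrm E[ee^\top]$ be nonsingular. If $\Lambda(\mu)>1/4$ for some $\mu\in\mathcal M_k$, then there is exactly one stationary point.*

*None of the constants $1$, $8/9$ and $1/4$ can be improved, even for $m=2$.*

Under dummy coding, $-\frac12\log_2\Lambda(\mu_0)$ is the Gaussian mutual information between the trajectories of the gene and the response. Thus a gene that carries less than one bit of information has a unimodal likelihood under unstructured covariance, whatever the number of visits.

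The space $\mathcal M_k$ is arbitrary, so (c) covers seemingly unrelated regressions with any linear restrictions. In a correctly specified Gaussian model, $\Lambda$ at the true mean has Wilks' distribution. For the model of [14], with two regressors and $n\ge4$, this means that $\sqrt\Lambda\sim\mathrm{Beta}(n-3,2)$ [20, Section 8.4]. Their asymptotic result therefore strengthens to

$$\Pr(\text{more than one stationary point})\le(n-1)\,2^{2-n},$$

for all parameter values and all designs of full rank.

### 2.4 Exact screening with few refits

Suppose that the $d<p$ genes with the largest sample values of $\Delta_k$ are to be retained. Let $\overline\Delta_k$ be the right side of (3), or $\infty$ if $T_k\ge1$. Write $\delta_{(j)}$ and $\overline\Delta_{(j)}$ for the $j$th largest values. In the spirit of safe elimination rules for the lasso [21], we proceed as follows.

1. Fit the null model, and compute $\delta_k$ and $\overline\Delta_k$ for all genes.
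2. Discard gene $k$ if $\overline\Delta_k<\delta_{(d)}$, and retain it if $\delta_k>\overline\Delta_{(d+1)}$.
3. Compute $\Delta_k$ for the undecided genes, and fill the remaining places with the best of them.

**Theorem 5.** *Under Conditions A.1–A.3, the procedure returns $d$ genes with the largest values of $\Delta_k$. Suppose also that Condition A.4 holds: time is dummy coded, $m$ is fixed, $\log p=o(\sqrt n)$, $d\to\infty$, $d\le p/2$, and all but $o(d)$ genes are independent Gaussian noise. Then only $o_P(d)$ genes reach step 3.*

A gene retained in step 2 is also among the top $d$ by score. Under A.4, the two screening sets therefore share $d-o_P(d)$ genes.

## 3 Numerical results

The following values are direct evaluations of the formulas, not simulations.

**Example 1.** Take the model in the proof of Theorem 3(b), with $m=4$, $\beta=1$ and $c=10$, so that $a=15.25$. The first gene has true coefficient one and score exactly zero. Its enlarged score is $T_1\approx2.48$, and (6) gives $\Delta_1>2.08$. A sample of 100 subjects with these moments has score statistic $0$ and likelihood ratio statistic above $208$.

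**Example 2.** Take $m=4$ and $n=100$, as in the simulations of [6], with dummy coding. For a Gaussian gene independent of the response, (9) shows that $T_k$ has mean at most $m^2/(n-1)\approx0.16$. If $T_k=0.16$ and the score statistic is $8$, then the likelihood ratio statistic lies between $8$ and $9.10$.

**Example 3.** The multimodal data of [14] are reproduced in [15, Table 1]. At the stationary point $(0.779,1.538)$ they give $T\approx1.01$ and $\Lambda\approx0.08$, in agreement with Theorem 4.

## 4 Discussion

For balanced mixed models, one statistic from the null fit limits what refitting can add. When $T_k<1$, the likelihood ratio exceeds the score by a factor of at most $1/(1-T_k)$. When $T_k>1$, refitting can undo a cancellation between associations of opposite sign, and no bound in terms of the score is possible. Genes with large $T_k$ and small $\delta_k$ deserve a closer look, since their marginal model misses most of the association found by the enlarged model.

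Our results concern maximum likelihood, and not REML. Condition A.1 also covers Gaussian graphical and antedependence covariances. It fails in general for AR(1) covariances and for a diagonal $G$.

For such families, and for unbalanced samples, the proof gives a conditional statement. Let $\omega_-$ and $\omega_+$ be the smallest and largest among $1$ and the eigenvalues of all the subject-specific matrices $V_{0i}V_i^{-1}$. Suppose that $\mathcal E_k$ contains the images of $\mathcal M_k$ under these matrices. Suppose also that, for some $c>0$, changing the covariance in the null model always increases $D$ by at least $c\{\psi(\omega_-)+\psi(\omega_+)\}$. Applying Lemma 1 below to $z/\sqrt c$ and $u/\sqrt c$ then gives

$$\Delta_k\le c\log\Big(1+\frac{\delta_k}{c-T_k}\Big)\qquad\text{for }T_k<c .$$

The constant $c$ depends only on the null model. We have not obtained useful lower bounds for it under dropout, and such bounds would be of practical interest.

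## References

1. J. Fan and J. Lv. Sure independence screening for ultrahigh dimensional feature space. *J. R. Stat. Soc. B* 70, 849–911, 2008.
2. J. Fan and R. Song. Sure independence screening in generalized linear models with NP-dimensionality. *Ann. Statist.* 38, 3567–3604, 2010.
3. E. Barut, J. Fan and A. Verhasselt. Conditional sure independence screening. *J. Amer. Statist. Assoc.* 111, 1266–1277, 2016.
4. P. Xu, L. Zhu and Y. Li. Ultrahigh dimensional time course feature selection. *Biometrics* 70, 356–365, 2014.
5. A. Ghosh and M. Thoresen. Robust and scalable sure screening of fixed effects in ultrahigh-dimensional linear mixed models. arXiv:2606.27789, 2026.
6. A. Bratsberg, A. Ghosh and M. Thoresen. Conditional variable screening for ultra-high dimensional longitudinal data with time interactions. arXiv:2306.09518, 2023.
7. H. M. Kang et al. Variance component model to account for sample structure in genome-wide association studies. *Nat. Genet.* 42, 348–354, 2010.
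8. X. Zhou and M. Stephens. Genome-wide efficient mixed-model analysis for association studies. *Nat. Genet.* 44, 821–824, 2012.
9. D. E. Runcie and L. Crawford. Fast and flexible linear mixed models for genome-wide genetics. *PLoS Genet.* 15, e1007978, 2019.
10. E. R. Berndt and N. E. Savin. Conflict among criteria for testing hypotheses in the multivariate linear regression model. *Econometrica* 45, 1263–1277, 1977.
11. T. S. Breusch. Conflict among criteria for testing hypotheses: extensions and comments. *Econometrica* 47, 203–207, 1979.
12. J.-M. Dufour and L. Khalaf. Simulation based finite and large sample tests in multivariate regressions. *J. Econometrics* 111, 303–322, 2002.
13. G. S. Maddala. The use of variance components models in pooling cross section and time series data. *Econometrica* 39, 341–358, 1971.
14. M. Drton and T. S. Richardson. Multimodality of the likelihood in the bivariate seemingly unrelated regressions model. *Biometrika* 91, 383–392, 2004.
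15. M. Drton. Computing all roots of the likelihood equations of seemingly unrelated regressions. *J. Symbolic Comput.* 41, 245–254, 2006.
16. M. Drton. Multiple solutions to the likelihood equations in the Behrens–Fisher problem. *Statist. Probab. Lett.* 78, 3288–3293, 2008.
17. W. Kruskal. When are Gauss–Markov and least squares estimators identical? A coordinate-free approach. *Ann. Math. Statist.* 39, 70–75, 1968.
18. Y. Mundlak. On the pooling of time series and cross section data. *Econometrica* 46, 69–85, 1978.
19. A. Qu, B. G. Lindsay and B. Li. Improving generalised estimating equations using quadratic inference functions. *Biometrika* 87, 823–836, 2000.
20. T. W. Anderson. *An Introduction to Multivariate Statistical Analysis*, 3rd ed. Wiley, 2003.
21. L. El Ghaoui, V. Viallon and T. Rabbani. Safe feature elimination in sparse supervised learning. *Pacific J. Optim.* 8, 667–698, 2012.
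22. M. L. Eaton. *Group Invariance Applications in Statistics*. IMS, 1989.

## A Regularity conditions

Throughout, all variables have finite second moments, all spaces of means are finite-dimensional, and $\mathcal V$ is a set of positive definite $m\times m$ matrices.

- *A.1* The set $\{V^{-1}:V\in\mathcal V\}$ is convex.
- *A.2* The minimum of $D$ over $\mathcal M_0\times\mathcal V$ is attained at $(\mu_0,V_0)$.
- *A.3* The linear space $\mathcal E_k$ contains $\mathcal M_k$ and is invariant under multiplication by $V'V^{-1}$ for all $V,V'\in\mathcal V$.
- *A.4* The model is given by (1) and (2), with dummy coding and fixed $m$. The sample covariance of the responses is nonsingular. Apart from $s$ arbitrary genes, the genes are independent of each other and of the responses. Each of these noise genes is i.i.d. Gaussian across subjects, with its own mean and nonzero covariance matrix. As $n\to\infty$, we have $d\to\infty$, $d\le p/2$, $s=o(d)$ and $\log p=o(\sqrt n)$.

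Condition A.4 allows both baseline and time-varying genes. It is used only to count the refits in Theorem 5.

## B Proofs

### B.1 Proof of Proposition 1

Let $U$ be the column space of $Q$. A positive definite $V$ belongs to (1) if and only if, for some $\sigma^2>0$, the matrix $V-\sigma^2I$ is positive semi-definite and vanishes on $U^\perp$. With $\Omega=V^{-1}$ and $t=\sigma^{-2}$, this says that $tI-\Omega$ is positive semi-definite and vanishes on $U^\perp$. These constraints are convex in $(\Omega,t)$, which proves A.1. The matrices $tI+QHQ^\top$ form an algebra containing $\mathcal V$ and its inverses, which proves A.3.

Put $S=\mathrm E[(y-\mu_0)(y-\mu_0)^\top]$ and $\Omega_0=V_0^{-1}$. By A.1, the segment from $\Omega_0$ to $\Omega$ is feasible. Differentiating $D$ along it at $\Omega_0$ gives $\operatorname{tr}[(\Omega-\Omega_0)(S-V_0)]\ge0$. Hence

$$
\begin{aligned}
D(\mu_0,V)-D(\mu_0,V_0)&=-\log\det(V_0\Omega)+\operatorname{tr}[(\Omega-\Omega_0)S]\\
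&\ge-\log\det(V_0\Omega)+\operatorname{tr}(V_0\Omega)-m=\sum_j\psi(\omega_j).\qquad\square
\end{aligned}
$$

### B.2 Proof of Theorem 2

We first bound the gain from changing the mean.

**Lemma 1:** *Let $B$ be a self-adjoint operator on a real Hilbert space, with spectrum in $[\omega_-,\omega_+]\subset(0,\infty)$. Suppose that the vectors $z,u$ satisfy*

$$\Theta:=(1-\langle z,u\rangle)^2+(1-\|z\|^2)\|u\|^2>0 .$$

*Then*

$$2\langle z,Bu\rangle-\langle u,Bu\rangle\le\psi(\omega_-)+\psi(\omega_+)-\log\Theta .$$

**Proof:** The left side equals $\operatorname{tr}(BA)$, where $A=z\otimes z-(z-u)\otimes(z-u)$. This is a difference of two positive operators of rank at most one. Its nonzero eigenvalues are therefore among $\alpha\ge0$ and $-\beta\le0$, each occurring at most once, and

$$\operatorname{tr}(BA)\le\omega_+\alpha-\omega_-\beta .$$

Computing $\operatorname{tr}A$ and $\operatorname{tr}A^2$ gives

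$$\alpha-\beta=2\langle z,u\rangle-\|u\|^2,\qquad \alpha\beta=\|z\|^2\|u\|^2-\langle z,u\rangle^2 .$$

Hence $(1-\alpha)(1+\beta)=\Theta$, and in particular $\alpha<1$. For $t<1$ and $\omega>0$, the inequality $\psi(\omega(1-t))\ge0$ rearranges to

$$\omega t\le\psi(\omega)-\log(1-t).$$

Apply this to $(\omega_+,\alpha)$ and to $(\omega_-,-\beta)$, and add. $\square$

**Proof of Theorem 2:** Holding $V$ at $V_0$ gives $\Delta_k\ge\delta_k$.

For the upper bound, fix $V\in\mathcal V$ and $u\in\mathcal M_k$. Put $r=y-\mu_0$ and $z=P_{\mathcal E_k}r$. Multiplication by $B=V_0V^{-1}$ is self-adjoint, because $\langle u,Bv\rangle=\mathrm E[u^\top V^{-1}v]$. Let $\omega_-$ and $\omega_+$ be the smallest and largest of $1,\omega_1,\dots,\omega_m$. Since $\psi\ge0$ and $\psi(1)=0$, Proposition 1 gives

$$D(\mu_0,V)-D(\mu_0,V_0)\ge\psi(\omega_-)+\psi(\omega_+).$$

By A.3 we have $Bu\in\mathcal E_k$, so

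$$D(\mu_0,V)-D(\mu_0+u,V)=2\langle r,Bu\rangle-\langle u,Bu\rangle=2\langle z,Bu\rangle-\langle u,Bu\rangle .$$

Write $g=\langle z,u\rangle=\langle P_{\mathcal M_k}r,u\rangle$, so that $|g|\le\sqrt{\delta_k}\|u\|$. Provided that $\Theta>0$, Lemma 1 and the last two displays give

$$D(\mu_0,V_0)-D(\mu_0+u,V)\le-\log\Theta,\qquad\Theta=(1-g)^2+(1-T_k)\|u\|^2 .\tag{4}$$

If $T_k<1$, the Cauchy–Schwarz inequality yields

$$1\le\big(|1-g|+\sqrt{\delta_k}\|u\|\big)^2\le\Theta\Big(1+\frac{\delta_k}{1-T_k}\Big).$$

If $T_k\le1$ and $\delta_k=0$, then $g=0$ and $\Theta\ge1$. In both cases $\Theta>0$, and the claim follows by taking the supremum of (4) over $u$ and $V$. $\square$

### B.3 Proof of Theorem 3

(a) Let the gene be $x\sim\mathcal N(0,I)$, and let $f$ be its first coordinate. Put $z=[\sqrt\delta,\sqrt{T-\delta},0,\dots,0]^\top$. Let $y=zf+\epsilon$, where $\epsilon\sim\mathcal N(0,I-zz^\top)$ is independent of $x$.

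Then $V_0=I$, and $\mathcal E_k$ consists of all affine functions of $x$. Thus $\delta_k=z_1^2=\delta$ and $T_k=z^\top z=T$. Subtracting $tf$ from the first coordinate of $y$ leaves a covariance matrix with determinant

$$1-2t\sqrt\delta+t^2(1-T+\delta).$$

Its minimum over $t$ is $(1-T)/(1-T+\delta)$. Hence $\Delta_k$ is at least the right side of (3), and Theorem 2 gives equality.

(b) Let $f,b\sim\mathcal N(0,1)$ and $\xi,\epsilon\sim\mathcal N(0,I)$ be independent. For $a,c,\beta>0$, put $x_1=\xi-af\mathbf 1$, $x_2=f\mathbf 1$ and

$$y=\beta x_1+(c+\beta a)x_2+b\mathbf 1+\epsilon=\beta\xi+(cf+b)\mathbf 1+\epsilon .$$

The covariance $\Sigma=(1+\beta^2)I+(1+c^2)J$ of $y$ lies in $\mathcal V$, so $V_0=\Sigma$. Moreover,

$$C=\operatorname{Cov}(y,x_1)=\beta I-acJ,\qquad K=\operatorname{Var}(x_1)=I+a^2J .$$

The score for $\zeta$ is the diagonal of $\Sigma^{-1}C$, and its entries are all equal. Hence $\delta_1=0$ exactly when

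$$\operatorname{tr}(\Sigma^{-1}C)=\frac{(m-1)\beta}{1+\beta^2}+\frac{\beta-mac}{1+\beta^2+m(1+c^2)}=0 .\tag{5}$$

Define $a$ by (5). Then $a/c\to(m-1)\beta/(1+\beta^2)>0$ as $c\to\infty$.

Every element of $\mathcal E_1$ is affine in $x_1$, so $T_1\le\operatorname{tr}(\Sigma^{-1}CK^{-1}C)$. On $\mathbf 1^\perp$ this matrix has eigenvalue $\beta^2/(1+\beta^2)$. Its remaining eigenvalue is a squared correlation. Thus $T_1\le1+(m-1)\beta^2$, and we fix $\beta$ so small that this is below $1+\varepsilon$.

Finally, $y+(c/a)x_1=(\beta+c/a)\xi+b\mathbf 1+\epsilon$ has covariance $vI+J\in\mathcal V$, where $v=1+(\beta+c/a)^2$. Therefore

$$\Delta_1\ge\log\frac{(1+\beta^2)^{m-1}\{1+\beta^2+m(1+c^2)\}}{v^{m-1}(v+m)} .\tag{6}$$

As $c\to\infty$, $v$ stays bounded and the right side tends to infinity. $\square$

### B.4 Proof of Theorem 4

The following lemma merges the $m$ coordinates into two groups. The resulting two-group problem corresponds to the Behrens–Fisher problem with equal sample sizes, studied in [16].

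**Lemma 2:** *Let $a_1,\dots,a_m\ge0$, not all zero, and let $R_j\in[0,1)$ and $g_j^2\le R_ja_j$. Suppose that $\lambda_j=1-2g_j+a_j>0$ and*

$$\sum_jg_j=0,\qquad\sum_j\frac{g_j-a_j}{\lambda_j}=0 .\tag{7}$$

*Then $\sum_jR_j>8/9$ and $\prod_j(1-R_j)\le1/4$.*

**Proof:** Put $v_j=1-g_j$ and $w_j=v_j/\lambda_j$. Then (7) says that $\sum_j(v_j-1)=\sum_j(w_j-1)=0$. Since $\lambda_j=v_j^2+a_j-g_j^2\ge v_j^2$, we have $v_jw_j\le1$.

Let $I_+=\{j:w_j>1\}$ and $I_-=\{j:v_j>1\}$. On $I_+$ we have $0<v_j<1$, and on $I_-$ we have $0<w_j<1$. The sets are thus disjoint, and on both of them $g_j\ne0$ and $R_j>0$. If $I_+$ were empty, every $w_j$ would equal one. This would give $a_j=g_j$ and $\sum_ja_j=0$, which is excluded. So $I_+$ is nonempty, and then so is $I_-$.

Define $v_\pm$, $w_\pm$ and $1-R_\pm$ as the products of $v_j$, $w_j$ and $1-R_j$ over $I_\pm$. We have $\prod t_j-1\ge\sum(t_j-1)$ whenever the $t_j$ are positive and all on the same side of one. Outside $I_+\cup I_-$, both $v_j$ and $w_j$ are at most one. It follows that

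$$v_++v_-\ge2,\qquad w_++w_-\ge2 .$$

For $j\in I_\pm$, put $\theta_j=R_j/(1-R_j)$ and $\xi_j=1/v_j-1$. Since $a_j-g_j^2\ge g_j^2/\theta_j$, we have $1/(v_jw_j)\ge1+\xi_j^2/\theta_j$. Expanding products over the nonempty subsets of $I_\pm$ and applying the Cauchy–Schwarz inequality gives

$$\Big\{\prod(1+\xi_j)-1\Big\}^2\le\Big\{\prod(1+\theta_j)-1\Big\}\Big\{\prod\Big(1+\frac{\xi_j^2}{\theta_j}\Big)-1\Big\}.$$

The first factor on the right is $\theta_\pm=R_\pm/(1-R_\pm)$. Therefore

$$\frac1{w_\pm}\ge v_\pm+\frac{(1-v_\pm)^2}{\theta_\pm v_\pm} .$$

The right side is increasing in $v_\pm$ on $[1,\infty)$. Put $h=1-v_+\in(0,1)$, so that $v_-\ge1+h$. Then

$$2\le w_++w_-\le\frac{1-h}{1-2h+h^2/R_+}+\frac{1+h}{1+2h+h^2/R_-} .$$

Write $t=R_++R_-$ and $b=R_+-R_-$. Clearing denominators and multiplying by $R_+R_-/h^2$, we obtain

$$t^2-b^2-t+3hb-2h^2\ge0 .\tag{8}$$

Since $3hb-2h^2\le9b^2/8$, this implies $b^2\ge8t(1-t)$. As $b^2<t^2$, we get $\sum_jR_j\ge t>8/9$. Also,

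$$\prod_j(1-R_j)\le(1-R_+)(1-R_-)=\tfrac14\{(2-t)^2-b^2\}.$$

This is at most $1/4$ if $1\le t<2$. If $8/9<t<1$, it is at most $(3t-2)^2/4<1/4$. $\square$

**Proof of Theorem 4:** (a) The proof of (4) used only that $\mu_0\in\mathcal M_k$ and that $V_0$ minimizes $D(\mu_0,\cdot)$. It therefore applies at any stationary point. There $g=0$ for every $u\in\mathcal M_k$, so $\Theta\ge1$.

(b) Let the two points be $(\mu_1,V_1)$ and $(\mu_2,V_2)$. Since $D$ is strictly convex in $V^{-1}$, the mean of a stationary point determines its covariance, so $u=\mu_2-\mu_1\ne0$. Put $r=y-\mu_1$ and $z=P_{\mathcal E_k}r$, using the inner product given by $V_1$.

Because $G$ is positive definite, $V_i^{-1}$ can be moved in both directions along every symmetric matrix $tI+QHQ^\top$. Hence $\mathrm E[(y-\mu_i)(y-\mu_i)^\top]$ and $V_i$ have the same block on $U$ and the same trace on $U^\perp$.

Both $V_i$ preserve $U$ and are scalar on $U^\perp$. After a change of coordinates with the same block form, we may assume that $V_1=I$, that $V_2=\operatorname{diag}(\lambda_j)$, and that the first $q'=\dim U$ coordinates span $U$. For $j\le q'$, put

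$$g_j=\mathrm E[r_ju_j],\qquad a_j=\mathrm E[u_j^2],\qquad R_j=\mathrm E[z_j^2].$$

For $j>q'$, use instead the averages of these quantities over the last $m-q'$ coordinates.

The block identities give $\lambda_j=1-2g_j+a_j$, and stationarity in the direction $u$ at the two points gives (7). The space $\mathcal E_k$ is invariant under projection onto each of the first $q'$ coordinates and onto $U^\perp$. We may therefore replace $r$ by $z$ in $g_j$, which gives $g_j^2\le R_ja_j$. Finally, $\sum_jR_j=T(\mu_1,V_1)$. If some $R_j\ge1$, the claim is immediate, and otherwise Lemma 2 applies. The same argument applies to the second point.

(c) Now $\mathcal E_k$ is invariant under all $m\times m$ matrices. Thus $\mathrm E[ev^\top]=0$ for all $v\in\mathcal E_k$, and the projection onto $\mathcal E_k$ does not depend on $V$. With $z=y-e-\mu$,

$$\mathrm E[(y-\mu)(y-\mu)^\top]=\mathrm E[ee^\top]+\mathrm E[zz^\top].$$

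The determinant of this matrix tends to infinity with $\mu$. It therefore has a minimizer $\mu_1\in\mathcal M_k$, which maximizes $\Lambda$ and gives a stationary point.

Suppose that there is a second one. When $Q=I$, every $V$ can be written with $G$ positive definite, so the construction in (b) applies. In those coordinates, $\mathrm E[ee^\top]$ has diagonal entries $1-R_j>0$. Hadamard's inequality and Lemma 2 give $\Lambda(\mu_1)\le\prod_j(1-R_j)\le1/4$, a contradiction.

*Sharpness.* In Theorem 3(b), the null fit is a stationary point with $T<1+\varepsilon$ that is not a global maximum. This settles the constant $1$.

For the other two constants, take $m=2$, $Q=I$ and dummy coding. For $t\in(8/9,1)$, put

$$b=\sqrt{8t(1-t)},\qquad h=3b/4,\qquad R_\pm=(t\pm b)/2\in(0,1).$$

Then equality holds in (8). Let $y_\pm$ and $x_\pm$ be the sum and difference over the two visits, divided by $\sqrt2$. Take $(y_+,x_+)$ and $(y_-,x_-)$ to be independent centred Gaussian pairs with

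$$\operatorname{Var}(y_\pm)=1,\qquad\operatorname{Var}(x_\pm)=h^2/R_\pm,\qquad\operatorname{Cov}(y_\pm,x_\pm)=\pm h .$$

Consider the means $0$ and $x$, each with its residual covariance. The score in the direction $x$ vanishes at both, since equality in (8) gives (7). The score in the direction $\operatorname{diag}(1,-1)x$ vanishes by independence of the pairs, and the intercept scores vanish by centring. So both points are stationary. At the first, $T=t$ and $\Lambda=(3t-2)^2/4$. Letting $t\downarrow8/9$ and $t\uparrow1$ completes the proof. $\square$

### B.5 Proof of Theorem 5

By Theorem 2, a discarded gene has a strictly smaller $\Delta_k$ than at least $d$ others. A gene retained in step 2 has a strictly larger $\Delta_k$ than at least $p-d$ others. This proves exactness.

To count the refits, we condition on the responses. All bounds below are uniform in them. Let $S$ be their sample covariance, and put $N=n-1$. Since $\mathcal V$ is closed under scaling, $\operatorname{tr}(V_0^{-1}S)=m$.

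*Representation.* Work in an orthonormal basis of the contrasts between subjects. The response matrix is then $\sqrt n\,HS^{1/2}$, where $H$ is $N\times m$ with orthonormal columns. The matrix of a noise gene is $\Xi A^\top$, where $\Xi$ is $N\times\kappa$ standard Gaussian and $A$ has rank $\kappa\in\{1,\dots,m\}$.

Put $W=\Xi^\top\Xi$ and $\Gamma=H^\top\Xi W^{-1/2}$. Then $\Gamma$ is independent of $W$ and is distributed as an $m\times\kappa$ block of a uniform $N\times N$ orthogonal matrix. For $N\ge m+\kappa$, its density is proportional to

$$\det(I-\Gamma^\top\Gamma)^{(N-m-\kappa-1)/2}$$

on the set where $I-\Gamma^\top\Gamma$ is positive definite [22, Chapter 7].

Given $W$, the sample covariance of the gene is fixed, and its sample covariance with the response is $n^{-1/2}S^{1/2}\Gamma W^{1/2}A^\top$. Hence $\delta_k$ is a nonzero positive semi-definite quadratic form in $\Gamma$, and its distribution is continuous. Projecting onto all affine functions of the gene gives

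$$T_k\le\operatorname{tr}\big(V_0^{-1}S^{1/2}\Gamma\Gamma^\top S^{1/2}\big)\le m\|\Gamma\|_F^2,\tag{9}$$

where $\|\cdot\|_F$ is the Frobenius norm. The matrix $\Gamma\Gamma^\top$ has mean $(\kappa/N)I$.

*The two bounds are close.* Each entry of $\Gamma$ is a coordinate of a uniform unit vector in $\mathbb R^N$, so $\Pr(\Gamma_{ij}^2>t)\le2e^{-Nt/2}$. Put $\gamma=4m^2(\log p)/N$ and $\varepsilon=m\gamma$. Then $\Pr(\|\Gamma\|_F^2>\gamma)\le2m^2p^{-2}$. By (9) and a union bound, with probability tending to one,

$$\overline\Delta_k\le\delta_k/(1-\varepsilon)\quad\text{for every noise gene.}\tag{10}$$

*Scores do not accumulate.* Let $\|\Gamma\|_F^2\le\gamma$, and let $\ell_j$ be the eigenvalues of $\Gamma^\top\Gamma$. The map $\Gamma\mapsto\Gamma/\sqrt{1-\varepsilon}$ multiplies $\det(I-\Gamma^\top\Gamma)$ by

$$\prod_j\Big(1-\frac{\varepsilon\ell_j}{(1-\varepsilon)(1-\ell_j)}\Big)\ge1-2\varepsilon\gamma$$

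for large $n$. It thus multiplies the density by at least $1-\eta$, where $\eta=N\varepsilon\gamma=O((\log p)^2/n)\to0$. Its Jacobian is at least one, and it divides $\delta_k$ by $1-\varepsilon$. Let $F(t)$ be the sum of $\Pr(\delta_k\ge t)$ over the noise genes. We conclude that

$$F((1-\varepsilon)t)\le\frac{F(t)}{1-\eta}+\frac{2m^2}{p}\qquad\text{for all }t>0 .\tag{11}$$

*Counting.* Fix $\theta\in(0,1/2)$. The function $F$ decreases continuously from $p-s$ to zero. For large $n$ we can therefore choose $t_1,t_2$ with

$$F(t_1)=(1-\theta)d,\qquad F(t_2)=(1+\theta)d .$$

By independence and Chebyshev's inequality, the number of noise genes with $\delta_k\ge t_i$ is $F(t_i)+o_P(d)$. Together with (10) and $s=o(d)$, this shows that, with probability tending to one,

$$\delta_{(d)}\ge t_2,\qquad\overline\Delta_{(d+1)}\le t_1/(1-\varepsilon).$$

When these bounds and (10) hold, every undecided noise gene satisfies $(1-\varepsilon)t_2\le\delta_k\le t_1/(1-\varepsilon)$. By (11), the expected number of noise genes in this interval is

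$$F((1-\varepsilon)t_2)-F\big(t_1/(1-\varepsilon)\big)\le(2\theta+o(1))d .$$

Since $\theta$ is arbitrary and $s=o(d)$, Markov's inequality shows that the number of undecided genes is $o_P(d)$. $\square$
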